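# On the Number of Distinguishable Ferromagnetic Ising Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to first order, how much i.i.d. samples can reveal about the graph of a ferromagnetic Ising model with edge weight $\lambda$, with no restriction on the graph. For fixed $\lambda$, all $2^{\binom p2}$ models on $p$ vertices lie within a small constant KL-divergence of just $\exp\big((1+o(1))\,p\log^2p/(8\lambda)\big)$ of them, and the constant $1/8$ is optimal. The reason is a degree-sum law. Under any prior, and up to lower-order terms in the entropy, $n$ samples reveal the edges $uv$ with $\deg u+\deg v\le(\log n)/(2\lambda)$ and nothing else. This holds whenever $n$ is more than polylogarithmic and less than exponential in $p$. It gives a sharp exponential lower bound for every large graph class, and the learning curves of Chung–Lu and small-world graphs.

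## 1 Introduction

An Ising model describes $p$ binary variables through a graph of direct interactions, and graph selection asks for this graph given $n$ independent samples. Lower bounds on $n$ tell us which graph classes can be learned, and how the answer depends on the edge weight $\lambda$. The strongest bounds rest on showing that many graphs have almost the same distribution. It is therefore natural to ask how many different distributions there are, and which part of the graph they depend on.

Two methods have been used for lower bounds. The first counts graphs [1, 3]. A sample has $p$ bits, so a class $\mathcal G$ needs about $(\log|\mathcal G|)/p$ samples. This applies to every class but ignores $\lambda$. The second finds, inside the class, a family of graphs that are close in KL-divergence. Santhanam and Wainwright [15] used cliques to obtain bounds exponential in $\lambda d$ for maximum degree $d$, and the exponent for that class is placed between $\lambda d$ and $4\lambda d$ in [13]. Shanmugam, Tandon, Dimakis and Ravikumar [17] replaced cliques by bundles of short disjoint paths. Scarlett and Cevher [16] carried both constructions over to approximate recovery. For $G(p,c/p)$ with $c>p^{3/4}$, the authors of [17] also gave a covering argument: typical graphs are KL-close to a set with about nine tenths of their entropy. They left smaller $c$ open, and proposed Chung–Lu and small-world graphs as further cases.

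In this paper we take that covering argument to its limit. We cover *all* graphs at once, without using cliques or short paths, and we show that the covering has the smallest possible logarithmic size (Theorem 4). The covering also identifies what the samples know, namely the edges whose endpoints have a small degree sum (Theorem 3). One consequence is that counting alone captures the dependence on $\lambda$. Every class as large as the class of degree-$d$ graphs needs $e^{(4-o(1))\lambda d}$ samples, whatever its structure (Theorem 5). Another is the fraction of a Chung–Lu or small-world graph that $n$ samples reveal (Theorem 6). The main new step is a decomposition of an arbitrary graph, after which the probability that two neighbours flip together is governed by their degrees alone (Theorem 1).

## 2 Preliminaries and Definitions

**Notation:** Graphs are simple, with vertex set $[p]$. Logarithms are natural. We write $H$ for entropy, $I$ for mutual information, $D$ for KL-divergence, and $\mathrm{BC}(P,Q)=\sum_x\sqrt{P(x)Q(x)}$. Limits are taken as $p\to\infty$.

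For $G=([p],E)$ and $x\in\{\pm1\}^p$, let $c_G(x)$ be the number of edges whose endpoints disagree. The zero-field ferromagnet with weight $\beta$ is
$$f_{G,\beta}(x)\propto\exp\Big(\beta\sum_{uv\in E}x_ux_v\Big)\propto e^{-2\beta c_G(x)} .$$
As in [17], the weight $\lambda>0$ is known, and we omit it from the notation when $\beta=\lambda$. A graph $G$ is drawn from a prior $\mu$, and an estimator $\hat G$ sees $n$ independent samples $X^n$ from $f_G$. Its average error is $p_{avg}=\Pr(\hat G\ne G)$, and $p_{max}$ is its worst error over a class. An *$\epsilon$-covering* is a set of graphs that contains, for every $G$, some $G'$ with $D(f_G\|f_{G'})\le\epsilon$.

We use Griffiths' inequalities [8, Chapter 3]: if all couplings and fields are nonnegative, then the expectation of any product of spins is nonnegative, and is nondecreasing in each coupling and field. In particular it does not decrease when a spin is pinned to $+1$ or two vertices are identified.

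**Definition 1.** An edge $uv$ is *$d$-light* if $\deg u+\deg v\le2d$. The set of $d$-light edges is $L_d(G)$.

We have $\sum_{uv\in E}(1/\deg u+1/\deg v)\le p$, and a light edge contributes at least $2/d$ to this sum. Hence
$$|L_d(G)|\le pd/2. \tag{1}$$

Both $\lambda$ and $d$ may depend on $p$. Put $\bar\lambda=\min(\lambda,1)$. Our standing regime is
$$\frac{\bar\lambda d}{\log\log p}\to\infty,\qquad \frac dp\to0, \tag{R}$$
and our unit of entropy is
$$\Lambda=\frac{pd}{2}\log\frac pd .$$
Under (R) we have $p\log p=o(\Lambda)$, and multiplying $d$ by a constant $\theta$ multiplies $\Lambda$ by $\theta+o(1)$. Let $B(M)$ be the number of graphs with at most $M$ edges. The bound $B(M)\le(ep^2/2M)^M$ gives, uniformly in $0<\theta\le1$,
$$\log B(\theta pd)\le2\theta\Lambda+pd/2=(2\theta+o(1))\Lambda. \tag{2}$$

Section 3 gives the form of Fano's lemma that we need, and Section 4 develops the degree-sum law. Sections 5 and 6 apply it to deterministic and random classes. Proofs are in the appendices.

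## 3 A Variant of Fano's Lemma

We describe a covering by a statistic of the graph that nearly determines its distribution. Part (a) below is the argument of Yang and Barron [18], also used in [17]. Part (b) is a routine variant that lets the error tend to one.

**Lemma 1.** Let $Z=Z(G)$ be such that $D(f_G\|f_{G'})\le\eta$ whenever $Z(G)=Z(G')$.

(a) $I(G;X^n\mid Z)\le n\eta$.

(b) If $Z$ takes at most $N$ values, then for every estimator and every $t>0$,
$$1-p_{avg}\le\Pr\big(\mu(G)>e^{-2t}/N\big)+e^{-t}+\frac{n\eta+\log2}{t}.$$

The task is thus to find such a statistic with as few values as possible.

## 4 Structural Conditions Governing Spin Flips

In [17, Lemma 3], a path of length $\ell$ multiplies the odds that its endpoints disagree by $(1-\tanh^\ell\lambda)/(1+\tanh^\ell\lambda)$. Long paths therefore count for almost nothing. We show that inside a well-correlated set every path counts almost as much as a direct edge, and that every graph splits cheaply into such sets.

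### 4.1 Long Paths in Ordered Sets

**Definition 2.** A set $W\subseteq[p]$ is *$(\beta,m)$-ordered* if $\mathbb E_{G,\beta}[x_ux_v]\ge m$ for all $u,v\in W$.

Correlations are measured in the whole graph, so subsets of ordered sets are ordered.

**Lemma 2.** Let $W$ be $(\beta,m)$-ordered, with $0<\beta\le\lambda$ and $m>0$. Let $T,R\subseteq W$ be disjoint nonempty sets joined by $\kappa$ edge-disjoint paths in $G[W]$. Then
$$P_G\big(x_u\ne x_v\text{ for all }u\in T,\ v\in R\big)\le e^{-2m^2(\lambda-\beta)\kappa}.$$

The proof adapts to general graphs the argument by which Bricmont, Lebowitz and Pfister bounded the surface tension on lattices [4, 12].

### 4.2 Decomposing an Arbitrary Graph

Given a partition of $[p]$, an edge is *internal* if its endpoints lie in one part, and is a *cross edge* otherwise. Let $d^\circ_v$ be the number of internal edges at $v$. Let $F(x)$ be the set of *flipped* vertices: those whose spin differs from the majority spin of their part, with ties resolved as $+1$.

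**Lemma 3.** Let $p\ge3$, $\beta>0$ and $0<\alpha<1$. Put $j=\lceil(4/\alpha)\log p\rceil$ and $k=\lceil\log_2j\rceil$. Every graph has a partition into $(\beta,1-\alpha)$-ordered parts with at most $5pk/\beta$ cross edges.

The proof uses spin analogues of sprinkling in percolation and of the sampling lemma of [10]. Grouping nearly identical spins also appears in identity testing [2]. What matters here is that the cost per vertex is only of order $(\log\log p)/\beta$.

The next lemma is a truncated form of the usual recursive sparse-cut decomposition (see [9]).

**Lemma 4.** Let $h>0$ and let $s\ge1$ be an integer. Any partition can be refined, adding at most $hp(2+\log_2s)$ cross edges, so that for every part $W$ and every $S\subseteq W$,
$$e(S,W\setminus S)\ge h\min(|S|,|W\setminus S|,s). \tag{3}$$
Here $e(\cdot,\cdot)$ counts the edges between two sets.

Together these lemmas give our main structural result.

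**Theorem 1.** Let $p\ge16$, $0<\alpha\le1/10$ and $h=3/(\alpha\bar\lambda)$, and let $s\ge2$ be an integer. Every graph $G$ has a partition with at most $C_\alpha\,p(\log\log p+\log s)/\bar\lambda$ cross edges such that every internal edge $uv$ satisfies
$$P_G\big(u,v\in F(x)\big)\le\exp\big(-2(1-5\alpha)\lambda\min(d^\circ_u+d^\circ_v,\ hs)\big).$$
The constant $C_\alpha$ depends only on $\alpha$.

### 4.3 Pairs with a Small Degree Sum

In the other direction, a pair with a small degree sum always leaves a trace in the distribution. The idea of conditioning on all but two spins comes from [15].

**Lemma 5.** Suppose that $uv$ is an edge of exactly one of $G$ and $G'$, and that $\deg_Gu+\deg_Gv\le2d$. Fix all other spins, and let $P,Q$ be the conditional laws of $(x_u,x_v)$ under $f_G,f_{G'}$. Then $\mathrm{BC}(P,Q)\le1-\bar\lambda^2e^{-4\lambda d}/72$.

### 4.4 What the Samples Reveal

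Take a set of internal edges, none of which has both endpoints flipped. The number of them that disagree depends only on how many meet each vertex. By Theorem 1, internal edges with a large degree sum almost never have both endpoints flipped. So we may forget where these edges go, provided that we remember their number at each vertex.

**Theorem 2.** Assume (R) and fix $\delta\in(0,1)$. For large $p$ there is a map $\psi$ on the set of all graphs, taking $e^{o(\Lambda)}$ values, such that
$$L_d(G)=L_d(G')\ \text{ and }\ \psi(G)=\psi(G')\quad\Longrightarrow\quad D(f_G\|f_{G'})\le p\,e^{-(4-\delta)\lambda d}.$$
The pair $(L_d,\psi)$ takes at most $e^{(1+o(1))\Lambda}$ values.

**Theorem 3 (Degree-sum law).** Assume (R) and fix $\delta\in(0,1)$. The following hold uniformly over all priors $\mu$.

(a) If $n\le e^{(4-\delta)\lambda d}$, then $I(G;X^n\mid L_d(G))=o(\Lambda)$. Hence $I(G;X^n)\le H(L_d(G))+o(\Lambda)$.

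(b) If $n\ge72(4d+5)\bar\lambda^{-2}e^{4\lambda d}\log p$, then $H(L_d(G)\mid X^n)=o(\Lambda)$. Hence $I(G;X^n)\ge H(L_d(G))-o(\Lambda)$. With this many samples, graphs of maximum degree at most $d$ can be learned with $p_{max}\le p^{-3}$.

**Remark 1.** If $\log(1/\bar\lambda)=o(\lambda d)$, for instance if $\lambda$ is fixed, the threshold in (b) is $e^{(4+o(1))\lambda d}$ and the two parts meet. Some error term is necessary in (a): a union of large stars has no light edges, yet forests are easy to learn.

## 5 Application to Deterministic Graph Classes

### 5.1 The Class of All Graphs

Let $N(\epsilon)$ be the size of a smallest $\epsilon$-covering of all graphs on $[p]$.

**Theorem 4.** Fix $\lambda>0$. Let $0<\epsilon\le1/4$ with $\log(1/\epsilon)=o(p)$, and put $d=\log(p/\epsilon)/(4\lambda)$. Then $\log N(\epsilon)=(1+o(1))\Lambda$. In particular, for fixed $\epsilon$,
$$\log N(\epsilon)=(1+o(1))\,\frac{p\log^2p}{8\lambda}.$$
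The last formula also holds for total variation distance. The lower bounds hold even if arbitrary distributions are allowed as centres.

**Remark 2.** For fixed $\lambda$, the covering of $G(p,c/p)$ in [17] has radius $e^{-\Theta(c^2/p)}$. At that radius, and for $c=o(p)$, Theorem 4 covers all graphs using a vanishing fraction of the entropy of $G(p,c/p)$, in place of nine tenths.

**Remark 3.** The minimum distance estimate [6] turns a total variation covering of radius $\epsilon$ and size $N$ into an estimator with expected error $O(\epsilon+\sqrt{(\log N)/n})$. For fixed $\lambda$, therefore, $O(p\log^2p)$ samples learn the *distribution* $f_G$ of any graph to any fixed accuracy. With arbitrary edge weights, order $p^2$ samples are necessary [7].

We also obtain the capacity of the channel from graphs to samples.

**Corollary 1.** Fix $\lambda>0$, and let $\log n/\log\log p\to\infty$ and $\log n=o(p)$. Then
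$$\max_\mu I(G;X^n)=(1+o(1))\,\frac{p\log n}{8\lambda}\,\log\frac p{\log n}.$$

### 5.2 Arbitrary Large Classes

**Theorem 5.** Assume (R), fix $\delta\in(0,1)$, and let $n\le e^{(4-\delta)\lambda d}$. If $\mu(G)\le e^{-(1-o(1))\Lambda}$ with probability $1-o(1)$, then $p_{avg}\to1$ for every estimator. In particular, $p_{max}\to1$ for every class $\mathcal G$ with $\log|\mathcal G|\ge(1-o(1))\Lambda$.

From the same hypothesis on $|\mathcal G|$, the counting bound [17, Corollary 1] gives only $n=\Omega(d\log(p/d))$. When $\log(1/\bar\lambda)=o(\lambda d)$, the constant $4$ cannot be increased. This follows from Theorem 3(b) and the case $g=3$ of the following standard count.

**Lemma 6.** Let $\mathcal G_{p,g,d}$ be the class of graphs with girth at least $g\ge3$ and maximum degree at most $d$. If $d\to\infty$ and $d^{g-2}=o(p)$, then $\log|\mathcal G_{p,g,d}|=(1+o(1))\Lambda$.

**Remark 4.** Theorem 3(a) in the arXiv version of [15] states a sufficient sample size with the factor $e^{2\lambda d}$, which would contradict Theorem 5. A direct example shows that it cannot hold as printed. For even $d$, form two graphs by deleting different perfect matchings from $K_{d+2}$. Their cuts agree when one side has at most one vertex, and all other cuts have at least $2d-2$ edges. The two models are thus within total variation $2^{d+1}e^{-4\lambda(d-1)}$.

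### 5.3 Girth Bounded Graphs

Theorem 5 and Lemma 6 give the following at once.

**Corollary 2.** Assume (R) and $d^{g-2}=o(p)$, and fix $\delta\in(0,1)$. If $n\le e^{(4-\delta)\lambda d}$, then $p_{max}\to1$ for the class $\mathcal G_{p,g,d}$.

The exponent in [17, Theorem 3] is at most $2d\operatorname{artanh}(\tanh^{g-1}\lambda)$, which decays exponentially in $g$. In the range of Corollary 2, the true exponent does not decay at all.

## 6 Random Graphs with Independent Edges

Let each pair $uv$ be an edge independently with probability $\pi_{uv}$, and let $w_v=\sum_u\pi_{uv}$ be the expected degree of $v$. With $H_b$ the binary entropy, put
$$\mathcal H(t)=\sum_{uv:\ w_u+w_v\le t}H_b(\pi_{uv}).$$

**Theorem 6.** Put $d=(\log n)/(4\lambda)$. Assume (R), $d/\log p\to\infty$ and $\log(1/\bar\lambda)=o(\log n)$. Then for every fixed $\theta\in(0,1)$,
$$\mathcal H\Big((1-\theta)\frac{\log n}{2\lambda}\Big)-o(\Lambda)\ \le\ I(G;X^n)\ \le\ \mathcal H\Big((1+\theta)\frac{\log n}{2\lambda}\Big)+o(\Lambda).$$

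This treats the two models proposed in [17]. In both cases below, $\lambda$ is fixed, $\log p\ll c\ll p$ and $\log n=\Theta(c)$. Each random pair has $\pi_{uv}=\Theta(c/p)$, so $H_b(\pi_{uv})\sim\pi_{uv}\log(p/c)$ and $H(G)=\Theta(\Lambda)$.

1. **Chung–Lu graphs** [5], with all weights of order $c$. Let $\Phi(t)$ be the share of the expected edges that have $w_u+w_v\le t$. The learned fraction $I(G;X^n)/H(G)$ lies between the values $\Phi\big((1\pm\theta)(\log n)/2\lambda\big)$, up to $o(1)$. For example, give half the vertices weight $c$ and the rest weight $2c$. The learned fraction then passes through $0,\ \tfrac19,\ \tfrac59,\ 1$, with jumps at $\log n=4\lambda c,\ 6\lambda c,\ 8\lambda c$.

2. **Small-world graphs** [14]. Take a known ring lattice of degree $k=O(c)$ and add every other pair with probability $c/p$. The learned fraction jumps from $0$ to $1$ at $\log n=4\lambda(k+c)$. The lattice edges raise the exponent even though they carry no entropy.

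**Remark 5.** For $G(p,c/p)$ we have $\mu(G)\le(c/p)^{|E|}$, so Theorem 5 applies whenever (R) holds with $d=c$. It gives the exponent $4\lambda c$ in place of $(c^2/6p)\log\cosh2\lambda$ in [17, Theorem 6], without requiring $c>p^{3/4}$.

## 7 Summary

Up to lower-order terms, the distribution of a ferromagnet with a common edge weight is determined by its light edges. This fixes the covering number of the family of all such models, and the information that $n$ samples carry under any prior.

Two limitations remain. The condition $\bar\lambda d\gg\log\log p$ excludes constant degrees and polylogarithmic sample sizes. Also, the estimator in Theorem 3(b) uses exhaustive search, so we make no claim about running time.

## 8 Appendix A – Proofs for Sections 3 and 4

### 8.1 Proof of Lemma 1

Pick a representative graph $G_z$ for each value $z$ of $Z$. Let $P$ be the joint law of $(G,X^n)$. Let $Q$ be the law under which $G\sim\mu$ and the samples come from $f_{G_{Z(G)}}$. Then $D(P\|Q)\le n\eta$. A mixture minimizes the average divergence from its components, so $I(G;X^n\mid Z)\le D(P\|Q)$. This proves (a).

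Let $\nu$ be the law of $Z$, and let $A=\{\hat G=G,\ \mu(G)\le e^{-t}\nu(Z)\}$. Under $Q$, the estimate is independent of $G$ given $Z$, so $Q(A)\le e^{-t}$. By data processing,
$$n\eta\ge P(A)\log\frac1{Q(A)}-\log2\ge tP(A)-\log2 .$$
If $\mu(G)>e^{-t}\nu(Z)$, then $\mu(G)>e^{-2t}/N$ or $\nu(Z)<e^{-t}/N$. The last event has probability at most $e^{-t}$. This proves (b). ∎

### 8.2 Proof of Lemma 2

For a weight $b\ge0$, let $Z^+(b)$ be the sum of $\exp(b\sum_{uv\in E}x_ux_v)$ over configurations equal to $+1$ on $T\cup R$. Let $Z^-(b)$ be the same sum over configurations equal to $-1$ on $T$ and $+1$ on $R$. Write $\langle\cdot\rangle^\pm$ for the corresponding expectations, and put $a_v=\langle x_v\rangle^+$ and $a'_v=\langle x_v\rangle^-$. Lebowitz's inequality [11] states that
$$\langle x_ux_v\rangle^+-\langle x_ux_v\rangle^-\ge|a_ua'_v-a'_ua_v|. \tag{4}$$

We recall its proof. Draw $x$ and $x'$ independently from the two measures, and put $t_i=x_ix'_i$. Given $t$, the vector $x$ is an Ising model pinned to $+1$ on $T\cup R$, with couplings $b(1+t_it_j)\ge0$. So $\mathbb E[x_ux_v\mid t]\ge0$, and hence $\mathbb E[x_ux_v(1-t_u)(1+t_v)]\ge0$. Expanding this, and then exchanging $u$ and $v$, gives (4).

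Let $\tau(b)=\log(Z^+(b)/Z^-(b))$. Then $\tau(0)=0$, and $\tau'(b)$ is the sum over all edges of the left side of (4). In particular $\tau'\ge0$.

Now let $b\ge\beta$ and fix $o\in R$. For $v\in W$, Griffiths' inequalities and spin-flip symmetry give
$$a_v\ge\mathbb E_{G,b}[x_v\mid x_o=1]=\mathbb E_{G,b}[x_vx_o]\ge m .$$
Put $r_v=a'_v/a_v$ for $v\in W$. Then
$$\tau'(b)\overset{a}{\ge}m^2\sum_{uv\in E(G[W])}|r_u-r_v|\overset{b}{\ge}2m^2\kappa .$$
Step (a) is (4), with the edges outside $G[W]$ dropped. Step (b) holds because $r=-1$ on $T$ and $r=1$ on $R$, so each of the $\kappa$ paths contributes at least $2$.

Thus $\tau(\lambda)\ge2m^2(\lambda-\beta)\kappa$. The event in the lemma has total weight $2Z^-(\lambda)$, and the full partition function is at least $2Z^+(\lambda)$. Its probability is therefore at most $e^{-\tau(\lambda)}$. ∎

### 8.3 Proof of Lemma 3

For distinct $u,v$, let $\rho_b(uv)$ be the probability that $x_u\ne x_v$ at weight $b$, and let $\omega_b=\rho_b/(1-\rho_b)$. We need two facts.

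First, the entropy of $f_{G,b}$ equals $2b\,\mathbb E_{G,b}[c_G]+\log\sum_xe^{-2bc_G(x)}$. The logarithm is nonnegative and the entropy is at most $p$, so
$$\sum_{e\in E}\rho_b(e)\le\frac p{2b}. \tag{5}$$

Second,
$$\omega_{kb}(uv)\le\omega_b(uv)^k. \tag{6}$$
To see this, take $k$ copies of $G$ with weight $b$. Identify all copies of $u$, and identify all copies of $v$. The marginal weights of $(x_u,x_v)$ multiply, so the odds of disagreement are $\omega_b(uv)^k$. Now identify the copies of each remaining vertex too. This produces $G$ with weight $kb$, and by Griffiths' inequalities the odds do not increase.

Put $b=\beta/k$, and call an edge *weak* if $\rho_b(e)>1/3$. By (5), at most $3p/(2b)$ edges are weak. Every other edge has $\omega_b\le1/2$ and $\omega_b\le\frac32\rho_b$, so (6) gives $\rho_\beta(e)\le3\cdot2^{-k}\rho_b(e)$.

Draw $j$ independent samples from $f_{G,\beta}$, and put two vertices in the same part if they agree in every sample. Since $j\le2^k$, the expected number of cross edges that are not weak is at most $3p/(2b)$, by (5). With probability at least $1/2$, their number is at most $3p/b$.

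A pair with correlation below $1-\alpha$ has $\rho_\beta>\alpha/2$. It lies in one part with probability at most $e^{-j\alpha/2}\le p^{-2}$. So with probability greater than $1/2$, all parts are $(\beta,1-\alpha)$-ordered.

Some outcome has both properties, and it has at most $4.5p/b\le5pk/\beta$ cross edges. ∎

### 8.4 Proof of Lemma 4

While some part $W$ has a subset $S$ violating (3), split $W$ into $S$ and $W\setminus S$.

The quantity $\sum_W\max(|W|/s-1,0)$ is initially at most $p/s$ and never increases. It drops by $1$ when both sides of a split have at least $s$ vertices. So there are at most $p/s$ such splits, and together they cut at most $hp$ edges.

Any other split is paid for by charging $h$ to each vertex on its smaller side. After its first charge, a vertex lies in a part of size less than $s$, and each later charge at least halves that size. Each vertex is therefore charged at most $1+\log_2s$ times. ∎

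### 8.5 Proof of Theorem 1

Apply Lemma 3 with $\beta=\alpha\lambda$, and refine the result by Lemma 4. The number of cross edges is at most $5pk/(\alpha\lambda)+hp(2+\log_2s)$, which has the stated order. Every part is $(\alpha\lambda,1-\alpha)$-ordered and satisfies (3).

Let $uv$ be an edge inside a part $W$. Put
$$\sigma=\min(d^\circ_u+d^\circ_v,\ hs),\qquad r=\lceil\sigma/h\rceil .$$
Applying (3) to single vertices gives $\sigma\ge2h$. Also $\sigma\le2|W|$ and $h\ge30$. Hence
$$r\le s,\qquad r\le\frac{3\sigma}{2h}=\frac{\alpha\bar\lambda\sigma}2,\qquad r\le\frac{|W|}4. \tag{7}$$

Fix $R\subseteq W\setminus\{u,v\}$ with $|R|=r$, and consider any $S$ with $\{u,v\}\subseteq S\subseteq W\setminus R$.

- If $|S|\ge r$, then both sides have at least $r$ vertices, and (3) gives $e(S,W\setminus S)\ge hr\ge\sigma$.
- If $|S|<r$, then the edges at $u$ and $v$ alone give $e(S,W\setminus S)\ge d^\circ_u+d^\circ_v-2r\ge(1-\alpha)\sigma$.

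By Menger's theorem, $G[W]$ contains at least $(1-\alpha)\sigma$ edge-disjoint paths from $\{u,v\}$ to $R$. Lemma 2 gives
$$P_G(x_u=x_v=-x_w\text{ for all }w\in R)\le e^{-2(1-\alpha)^4\lambda\sigma}. \tag{8}$$
This also holds if $R$ meets $\{u,v\}$, since the event is then empty.

Now let $R$ be a uniform $r$-subset of $W$, independent of $x$. If $u,v\in F(x)$, then at least $|W|/2$ vertices of $W$ have the spin opposite to $x_u=x_v$. By (7), $R$ lies among them with probability at least $(1/2-r/|W|)^r\ge4^{-r}$. Averaging (8) over $R$ gives
$$P_G(u,v\in F(x))\le4^re^{-2(1-\alpha)^4\lambda\sigma}\le e^{-2(1-5\alpha)\lambda\sigma}.$$
The last step uses $r\log4\le2\alpha\lambda\sigma$ and $(1-\alpha)^4\ge1-4\alpha$. ∎

### 8.6 Proof of Lemma 5

At most $2d$ edges of $G$ meet $\{u,v\}$, so each of the four values of $P$ is at least $e^{-4\lambda d}/4$.

The quantity $\log\frac{P(++)P(--)}{P(+-)P(-+)}$ equals $4\lambda$ if $uv$ is an edge and $0$ otherwise, and the same is true for $Q$. So $|\log(Q(y)/P(y))|\ge\lambda$ at one of the four points $y$. Then
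$$1-\mathrm{BC}(P,Q)\ge\tfrac12\big(\sqrt{P(y)}-\sqrt{Q(y)}\big)^2\ge\tfrac18e^{-4\lambda d}(1-e^{-\lambda/2})^2 .$$
Finally, $1-e^{-\lambda/2}\ge\bar\lambda/3$. ∎

### 8.7 Proof of Theorem 2

Put $\alpha=\delta/50$, $d'=(1-\alpha)d$ and $s=\lceil\bar\lambda d+\log p\rceil$. For each graph, fix a partition given by Theorem 1. By (R), $\log\log p+\log s=o(\bar\lambda d)$. So there is a bound $K=o(pd)$, the same for all graphs, on the number of cross edges.

**Constructing $\psi$.** Call an edge $uv\notin L_d(G)$ *hidden* if it is internal and $d^\circ_u+d^\circ_v>2d'$. Call the other edges outside $L_d(G)$ *exceptional*.

An internal exceptional edge has $(\deg u-d^\circ_u)+(\deg v-d^\circ_v)>2\alpha d$, so one of its endpoints meets more than $\alpha d$ cross edges. There are at most $2K/(\alpha d)$ such vertices. Each meets at most $2d$ internal exceptional edges, because meeting one forces its internal degree to be at most $2d$. Hence there are at most $K(1+4/\alpha)=o(pd)$ exceptional edges.

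Let $\psi(G)$ consist of the partition, the set of exceptional edges, and the number $q_v$ of hidden edges at each vertex $v$. By (2), $\psi$ takes at most $p^{2p}B(o(pd))=e^{o(\Lambda)}$ values. By (1) and (2), $L_d$ takes at most $e^{(1+o(1))\Lambda}$ values.

**Comparing two graphs.** Let $Y_G(x)$ be the number of hidden edges with both endpoints in $F(x)$. An internal edge disagrees exactly when one of its endpoints is flipped and the other is not. So the number of disagreeing hidden edges is
$$\sum_{v\in F(x)}q_v-2Y_G(x).$$
Suppose that $G$ and $G'$ have the same $L_d$ and the same $\psi$. Then $c_G-c_{G'}=2(Y_{G'}-Y_G)$, so $\log(f_G/f_{G'})$ equals $4\lambda(Y_G-Y_{G'})$ plus a constant. Since $Y_G,Y_{G'}\ge0$,
$$D(f_G\|f_{G'})+D(f_{G'}\|f_G)=4\lambda(\mathbb E_G-\mathbb E_{G'})[Y_G-Y_{G'}]\le4\lambda(\mathbb E_GY_G+\mathbb E_{G'}Y_{G'}). \tag{9}$$

**Bounding $\mathbb E_GY_G$.** Put $a=2(1-5\alpha)\ge1$ and $y_u=\max(2d',d^\circ_u)$. A vertex $u$ meets at most $y_u$ hidden edges $uv$, and each has $d^\circ_u+d^\circ_v\ge y_u$. Therefore
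$$\mathbb E_GY_G\overset{a}{\le}\sum_uy_ue^{-a\lambda y_u}+p^2e^{-a\lambda hs}\overset{b}{\le}2pd\,e^{-2a\lambda d'}+e^{-2a\lambda d}\overset{c}{\le}3pd\,e^{-(4-\delta/2)\lambda d}.$$
The steps are justified as follows.

(a) This is Theorem 1.

(b) The function $ye^{-a\lambda y}$ decreases for $y\ge1/\lambda$, and $2d'\ge1/\lambda$ for large $p$. Also $hs\ge30(d+(\log p)/\bar\lambda)$, so $a\lambda hs\ge2a\lambda d+2\log p$.

(c) We have $2a(1-\alpha)\ge4-24\alpha\ge4-\delta/2$.

The same bound holds for $G'$. By (9), $D(f_G\|f_{G'})\le24\lambda d\cdot p\,e^{-(4-\delta/2)\lambda d}$. Since $\lambda d\to\infty$, this is at most $p\,e^{-(4-\delta)\lambda d}$ for large $p$. ∎

### 8.8 Proof of Theorem 3

(a) By Theorem 2 and Lemma 1(a),
$$I(G;X^n\mid L_d)\le H(\psi)+I(G;X^n\mid L_d,\psi)\le o(\Lambda)+p=o(\Lambda).$$

(b) Suppose first that the estimator is told the degree sequence. Consider a pair $u,v$ with $\deg u+\deg v\le2d$. A *candidate* is a graph whose edges all meet $\{u,v\}$, and in which $u$ and $v$ have degree at most $2d$. There are at most $p^{4d}$ candidates. Each defines a conditional law of $(x_u,x_v)$ given the other spins, and the edges of $G$ at $u$ and $v$ form a candidate with the true law $P$. Choose a candidate of maximum conditional likelihood, and report $uv$ if it is an edge of that candidate.

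Let $Q$ be the law of a candidate that is wrong about $uv$. By Markov's inequality and Lemma 5, its likelihood is at least the true one with probability at most
$$\Big(\mathbb E_G\sqrt{Q/P}\Big)^n\le\exp\big(-n\bar\lambda^2e^{-4\lambda d}/72\big)\le p^{-4d-5}.$$
A union bound over pairs and candidates shows that the reported set equals $L_d(G)$ with probability at least $1-p^{-3}$. By Fano's inequality, $H(L_d\mid X^n,\text{degrees})\le1$. The degree sequence has entropy at most $p\log p$, so $H(L_d\mid X^n)\le p\log p+1=o(\Lambda)$.

If the maximum degree is at most $d$, every pair qualifies and every edge is light. The estimator then needs no side information and recovers $G$. ∎

## 9 Appendix B – Proofs for Section 5

### 9.1 Proof of Lemma 6

The upper bound is (2). For the lower bound, we may round $d$ down to an integer. Fix $\theta\in(0,1)$. Starting from the empty graph, add $M=\lfloor(1-\theta)pd/2\rfloor$ edges one at a time. Each new edge must join two vertices of degree less than $d$ that are at distance more than $g-2$. This keeps the graph in $\mathcal G_{p,g,d}$.

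At each step, at least $\theta p$ vertices have degree less than $d$. For large $p$, at most $2d^{g-2}\le\theta p/2$ vertices lie within distance $g-2$ of any given vertex. So there are at least $\theta^2p^2/4$ choices per step. Each graph arises in at most $M^M$ ways, and hence
$$\log|\mathcal G_{p,g,d}|\ge M\log\frac{\theta^2p^2}{4M}=(1-\theta-o(1))\Lambda .$$
Let $\theta\to0$. ∎

### 9.2 Proof of Theorem 4

The hypotheses imply (R).

**Upper bound.** Apply Theorem 2 with $4d/(4-\delta)$ in place of $d$, and keep one graph for each value of the pair of statistics. The radius of this covering is $pe^{-4\lambda d}=\epsilon$. Its logarithmic size is at most $(4/(4-\delta)+o(1))\Lambda$. Let $\delta\to0$.

**Lower bound.** Fix $\theta\in(0,1/3)$, and let $\mathcal T$ be the class of graphs with maximum degree at most $(1-\theta)d$. By Lemma 6, $\log|\mathcal T|=(1-\theta+o(1))\Lambda$.

Suppose that $G,G'\in\mathcal T$ differ in more than $\theta pd$ pairs. Their union has maximum degree at most $2d$. Greedily choose differing pairs that form an induced matching in the union. Each choice rules out at most $8d^2$ pairs, so we obtain at least $\theta p/(8d)$ of them.

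Given the spins outside the matching, these pairs of spins are independent under both models. The coefficient $\mathrm{BC}$ multiplies over independent coordinates, and the coefficient of the two outside marginals is at most $1$. Lemma 5 therefore gives
$$\mathrm{BC}(f_G,f_{G'})\le\exp\Big(-\frac{\theta p}{8d}\cdot\frac{\bar\lambda^2e^{-4\lambda(1-\theta)d}}{72}\Big)=\exp\Big(-\epsilon\cdot\frac{\theta\bar\lambda^2(p/\epsilon)^\theta}{576\,d}\Big).$$
The factor multiplying $\epsilon$ tends to infinity, because $d=\log(p/\epsilon)/(4\lambda)$. So for large $p$, $\mathrm{BC}(f_G,f_{G'})<e^{-4\epsilon}\le1-2\epsilon$.

On the other hand, $\|\sqrt f-\sqrt Q\|_2^2\le D(f\|Q)$ for any distributions $f,Q$. If $f_G$ and $f_{G'}$ both have divergence at most $\epsilon$ from one distribution $Q$, the triangle inequality gives $2-2\,\mathrm{BC}(f_G,f_{G'})\le4\epsilon$. This contradicts the previous bound.

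So two members of $\mathcal T$ covered by the same centre differ in at most $\theta pd$ pairs, and a centre covers at most $B(\theta pd)$ members. By (2), $\log N(\epsilon)\ge(1-3\theta-o(1))\Lambda$. Let $\theta\to0$.

**Total variation.** Fix $\epsilon$. By Pinsker's inequality, a KL covering of radius $2\epsilon^2$ is a total variation covering of radius $\epsilon$. Conversely, two distributions in one total variation ball of radius $\epsilon$ have $\mathrm{BC}\ge1-2\epsilon$, so the lower bound is unchanged. ∎

### 9.3 Proof of Corollary 1

Put $d=(\log n)/(4\lambda)$. Then (R) holds, and the claimed value is $(1+o(1))\Lambda$.

Apply Theorem 3(a) with $4d/(4-\delta)$ in place of $d$. With (1) and (2), it gives $I(G;X^n)\le(4/(4-\delta)+o(1))\Lambda$ for every prior.

Conversely, let $\mu$ be uniform on the graphs of maximum degree at most $(1-\theta)d$. Since $n^\theta/(d\log p)\to\infty$, Theorem 3(b) applies with $(1-\theta)d$ in place of $d$. All edges are then light, so Lemma 6 gives $I(G;X^n)\ge(1-\theta-o(1))\Lambda$. Let $\delta,\theta\to0$. ∎

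### 9.4 Proof of Theorem 5

Apply Theorem 2 with $(1-\delta/8)d$ in place of $d$ and $\delta/2$ in place of $\delta$. The resulting pair $Z$ takes at most $N=e^{(1-\delta/8+o(1))\Lambda}$ values. Since $(4-\delta/2)(1-\delta/8)\ge4-\delta$, its radius $\eta$ satisfies $n\eta\le p$.

Use Lemma 1(b) with $t=\delta\Lambda/32$. Then $e^{-2t}/N=e^{-(1-\delta/16+o(1))\Lambda}$, so the first term tends to zero by hypothesis. The other two terms tend to zero because $\Lambda/p\to\infty$. For a deterministic class, take $\mu$ uniform and use $p_{max}\ge p_{avg}$. ∎

## 10 Appendix C – Proof of Theorem 6

Let $E_\pm$ be the set of edges $uv$ of $G$ with $w_u+w_v\le2(1\pm\theta)d$. By independence, $H(E_\pm)=\mathcal H(2(1\pm\theta)d)$. Put $d_\pm=(1\pm\theta/2)d$ and $\alpha=\theta/20$.

By Bernstein's inequality, $\Pr\big(|\deg v-w_v|>\alpha(w_v+d)\big)\le2e^{-\alpha^2d/3}$. Since $d/\log p\to\infty$, with probability at least $1-p^{-3}$ every pair satisfies
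$$|\deg u+\deg v-w_u-w_v|\le\alpha(w_u+w_v+2d).$$
On this event, $E_-\subseteq L_{d_-}(G)$ and $L_{d_+}(G)\subseteq E_+$. So $E_-$ can be read off from $L_{d_-}(G)$, and $L_{d_+}(G)$ can be read off from $E_+$ and the degree sequence. Fano's inequality gives
$$H(E_-)\le H(L_{d_-})+1,\qquad H(L_{d_+})\le H(E_+)+p\log p+1 .$$

We have $n=e^{4\lambda d}\le e^{(4-\theta)\lambda d_+}$, so Theorem 3(a) applies at $d_+$. The hypotheses give $\log(d\bar\lambda^{-2}\log p)=o(\lambda d)$, so Theorem 3(b) applies at $d_-$. Therefore
$$H(E_-)-o(\Lambda)\le I(G;X^n)\le H(E_+)+o(\Lambda).$$
Since $2d=(\log n)/(2\lambda)$, this is the theorem. ∎
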